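\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\def\I{\mathcal{I}}
\def\1{\mathbf{1}}
\def\neff{n_{\mathrm{eff}}}

\title{The Adjacent-Swap Chain on Coalescent Trees: Gaussian Profile from a Typical Tree and the Cost of Leaf Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kingman and Tajima coalescents are distributions on ranked binary trees with labeled and unlabeled leaves. Simper and Palacios introduced an adjacent-swap Markov chain for sampling from them, bounded its mixing time between orders $n^3$ and $n^4$, and asked how much is gained by dropping the labels. We show that if $k$ of the $n$ leaves are labeled, the worst-case mixing time is $j_1^{-2}n^3\log(k+n/(2\log n))+O(n^3)$, where $j_1$ is the first positive zero of the Bessel function $J_1$. Dropping all labels therefore saves $j_1^{-2}n^3\log\log n+O(n^3)$ steps. From a typical starting tree, the total variation distance has an explicit Gaussian limit profile in the window of order $n^3$. The relaxation time is asymptotic to $2n^3/j_1^2$. The proofs rest on a local limit theorem for one branch conditioned on the trajectories of others.
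\end{abstract}

\section{Introduction}

Kingman's coalescent \cite{kingman} describes the ancestry of a sample of $n$ individuals by a random binary tree. When branch lengths are ignored, what remains is a \textbf{labeled ranked tree shape}: a rooted binary tree with $n$ labeled leaves, together with the order of its $n-1$ mergers. The coalescent is uniform on the set $\T_n^L$ of these trees. Erasing the leaf labels gives an \textbf{unlabeled ranked tree shape}, and the induced distribution on the set $\T_n$ of these is the Tajima coalescent \cite{ssv}. It has been proposed for Bayesian inference because $\T_n$ is far smaller than $\T_n^L$ \cite{palacios}. Whether the smaller space makes a local Markov chain converge faster is a separate question.

Simper and Palacios \cite{sp} studied this question for an adjacent-swap chain defined on both spaces. They proved that both mixing times lie between orders $n^3$ and $n^4$. They conjectured that the unlabeled chain mixes in order $n^3\log n$ steps and is the faster of the two, and they left open the size of the gain and the presence of a cutoff. We answer these questions by locating both mixing times to within $O(n^3)$. For a typical starting tree we also find the limiting distance to stationarity throughout this window.

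The remainder of this section gives the definitions, the results and their context. Section \ref{sec:prelim} collects standard tools. In Section \ref{sec:chain} we reveal the tree one branch at a time and describe the conditional motion of the next branch. Section \ref{sec:limit} proves a local limit theorem for this motion. The limit profile and the lower bounds are derived in Section \ref{sec:lower}, and the upper bounds in Section \ref{sec:upper}. Section \ref{sec:disc} lists what remains open.

\subsection{Matching representations}

Number the mergers $1,\dots,n-1$ from the leaves to the root. Following \cite{sp}, we record a tree by the pairs $\mathbf p_1,\dots,\mathbf p_{n-1}$, where $\mathbf p_i$ holds the two children of merger $i$. We allow any number of the leaves to be labeled.

\begin{definition}
For $0\le k\le n$, the space $\T_{n,k}$ consists of the lists of $n-1$ unordered pairs that partition the multiset
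\[
\{1,\dots,n-2,\ \ell_1,\dots,\ell_k,\ 0,\dots,0\}\qquad(n-k\text{ zeros})
\]
and in which each internal label $i\in\{1,\dots,n-2\}$ lies in a pair of index greater than $i$.
\end{definition}

Thus $\T_{n,n}=\T_n^L$ and $\T_{n,0}=\T_n$. Let $\pi$ be the image on $\T_{n,k}$ of the uniform distribution on $\T_n^L$.

\subsection{Markov chain and main results}

\begin{definition}[\cite{sp}]
A step of the \emph{adjacent-swap chain} chooses $i\in\{1,\dots,n-2\}$, an element of $\mathbf p_i$ and an element of $\mathbf p_{i+1}$, all uniformly. The two elements are exchanged, unless the one from $\mathbf p_{i+1}$ is the internal label $i$, in which case the chain stays put.
\end{definition}

The chain on $\T_n^L$ is symmetric, irreducible and aperiodic \cite{sp}. The chain on $\T_{n,k}$ is its projection, and is reversible with respect to $\pi$. Writing $P$ for the transition matrix, put
\[
d_x(t)=\|P^t(x,\cdot)-\pi\|_{TV},\qquad d(t)=\max_x d_x(t),\qquad t_{mix}(\varepsilon)=\min\{t:d(t)<\varepsilon\}.
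\]
The relaxation time is $t_{rel}=1/(1-\lambda_*)$, where $\lambda_*$ is the largest modulus of an eigenvalue other than $1$. Let $j_1=3.8317\ldots$ be the first positive zero of $J_1$, let $\Phi$ be the standard normal distribution function, and define
\[
\neff=k+\frac{n}{2\log n},\qquad t_{n,k}(u)=\Big\lfloor \frac{n^3}{j_1^2}\,(\log \neff+u)\Big\rfloor .
\]

\begin{theorem}\label{thm:main}
Let $k=k(n)\in\{0,\dots,n\}$ be any sequence, fix $u\in\R$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If the starting tree $x$ is drawn from $\pi$, then
\[
d_x(t_{n,k}(u))\longrightarrow 2\Phi(e^{-u/2}/2)-1\qquad\text{in probability}.
\]
\item[(ii)] For the worst starting tree, with an absolute constant $C$,
\[
2\Phi(e^{-u/2}/2)-1\le\liminf d(t_{n,k}(u))\le\limsup d(t_{n,k}(u))\le Ce^{-u/2}.
\]
\item[(iii)] The relaxation time satisfies $t_{rel}\sim 2n^3/j_1^2$.
\end{enumerate}
\end{theorem}

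Part (ii) gives a cutoff with a window of order $n^3$. No smaller window is possible, because the lower bound is positive for every $u$. Taking $k=n$ and $k=0$ gives the following comparison.

\begin{corollary}
For fixed $\varepsilon\in(0,1)$, the mixing times $t_n^L$ on $\T_n^L$ and $t_n$ on $\T_n$ satisfy
\[
t_n^L=\frac{n^3}{j_1^2}\log n+O_\varepsilon(n^3),\qquad
t_n=\frac{n^3}{j_1^2}\,(\log n-\log\log n)+O_\varepsilon(n^3).
\]
\end{corollary}

So both conjectures of \cite{sp} hold for large $n$, but $t_n/t_n^L\to1$. The formula for $\neff$ says that the whole tree shape slows the chain as much as $n/(2\log n)$ leaf labels do.

Here is the reason. The point where a branch attaches moves like the modulus of a reflected Brownian motion in a disc, with the root at the center. For a node that has $r$ lineages just above it, the disc has radius $r$, and the relaxation rate is about $j_1^2/(2nr^2)$. Every labeled leaf has the slowest rate, with $r=n$. Only about $n/\log n$ internal nodes have a rate close enough to the slowest to matter at the mixing time.

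\subsection{Related work}

\paragraph{Markov chains on trees.} We know of no published improvement of the bounds in \cite{sp}. Other chains on ranked shapes, including multifurcating ones, are studied in \cite{zrp}. For cladograms, which carry no ranking, Diaconis and Holmes \cite{dh} analyzed a chain on matchings. F\'eray and Teyssier \cite{ft} recently proved that the leaf-move chain of Aldous \cite{aldous00} mixes in order $n^2$ steps. They expect its labeled and unlabeled versions to have the same limit profile, and leave this open.

\paragraph{Markov chains on permutations.} For adjacent transpositions on a path, Wilson \cite{wilson} found the order of the mixing time and Lacoin \cite{lacoin} proved cutoff. Tang and Yang \cite{ty} extended the cutoff to inhomogeneous conductances. These proofs use a monotone coupling and an explicit linear equation for mean heights. In the tree chain the rejected swaps make the corresponding equation nonlinear. Gaussian profiles are known for exclusion on the circle \cite{lacoin2} and for the Rudvalis shuffle \cite{jiang}. Long-range transpositions with one-sided restrictions are treated in \cite{blumberg}.

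\paragraph{Methods.} Bounding the law of one card given the trajectories of earlier cards is an idea of Morris, Rogaway and Stegers \cite{mrs}. Lemma \ref{lem:product} is a version of the chi-squared method \cite{dht}. The closest argument to ours is that of Defant \cite{defant}, who combines conditioning on trajectories with the entropy chain rule. He proves cutoff for adjacent transpositions on a cycle, with a window at most a factor $\log\log n$ above the relaxation time. In his setting the unrevealed positions are stationary and a single card is a simple random walk. Here a single branch is not Markov, and from a general tree its environment starts far from equilibrium. The new ingredient is the local limit theorem of Section \ref{sec:limit}, which handles both difficulties and loses only a constant factor. Its proof uses a bidiagonal factorization familiar from total positivity \cite{karlin} and a smoothing inequality of Lasota--Yorke type \cite{ly}.

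\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is large, and $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

For a reversible chain with Dirichlet form $\mathcal E(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2$, we use the standard inequalities \cite[Section 12.2 and Lemma 13.7]{lp}
\begin{equation}\label{eq:spectral}
\lambda_*^t\le 2d(t),\qquad 1-\lambda_*\le \mathcal E(f)/\mathrm{Var}_\pi(f).
\end{equation}

\paragraph{Vectors as functions.} We identify $f\in\R^N$ with the function on $[0,1]$ equal to $f(i)$ on the cell $((i-1)/N,i/N]$. An $N\times N$ matrix acts on a function by first averaging it over cells. Norms and inner products refer to Lebesgue measure, and $\|f\|_{BV}$ is the total variation of the function $f$. The \emph{density} of a probability vector is $N$ times that vector.

\paragraph{The limiting semigroup.} Let $S_\theta$ be the Markov semigroup on $[0,1]$ of the squared modulus of reflected Brownian motion in the unit disc. Let $0=j_0<j_1<\cdots$ be the zeros of $J_1$, and put
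\[
\lambda_l=j_l^2/2,\qquad \phi_l(y)=J_0(j_ly)/|J_0(j_l)|,\qquad \psi_l(z)=\phi_l(\sqrt z).
\]
The $\psi_l$ form an orthonormal basis of $L^2[0,1]$, and $S_\theta$ has kernel $\sum_l e^{-\lambda_l\theta}\psi_l(z)\psi_l(z')$. Moreover
\[
\tfrac12\phi_l''+\tfrac1{2y}\phi_l'=-\lambda_l\phi_l,\qquad \phi_l'(0)=\phi_l'(1)=0 .
\]
For $l\ge1$, the classical estimates $j_l\asymp l$, $|J_0(j_l)|\asymp l^{-1/2}$ and $|J_1(x)|\le C\min(x,x^{-1/2})$ (see \cite{watson}) give
\begin{equation}\label{eq:bessel}
\|\psi_l\|_\infty+\|\psi_l'\|_\infty+\|\phi_l'''\|_\infty\le Cl^4,\qquad |\langle\psi_l,\1_{[0,a]}\rangle|\le C/l .
\end{equation}
Write $\lambda=\lambda_1$ and $\psi=\psi_1$. The function $\psi$ is decreasing. For $\theta\ge1/2$, the kernel of $S_\theta$ is bounded and Lipschitz in $(\theta,z,z')$, and it equals $1+e^{-\lambda\theta}\psi(z)\psi(z')+O(e^{-\lambda_2\theta})$.

\paragraph{Comparison with a product measure.}

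\begin{lemma}\label{lem:product}
Let $V$ be a finite ordered set, and let $\xi_v\in\{1,\dots,N_v\}$, $v\in V$, be random. Let $(\mathcal H_v)$ be a filtration such that $\xi_w$ is $\mathcal H_v$-measurable for $w<v$, and let $q_v$ be the conditional density of $\xi_v$ given $\mathcal H_v$. For $v$ in a subset $V^*$, let $A_v\in\mathcal H_v$ and let $\nu_v\ge1/2$ be a deterministic density. Put $\nu_v=1$ for $v\notin V^*$. Then the total variation distance between the law of $(\xi_v)$ and $\bigotimes_v\nu_v$ is at most
\[
\P\Big(\bigcup_{v\in V^*}A_v^c\Big)+\frac12\sum_{v\notin V^*}\E\|q_v-1\|_1+\Big(\sum_{v\in V^*}\E\big[\1_{A_v}\|q_v-\nu_v\|_2^2\big]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $q'_v=q_v$ if $v\in V^*$ and $A_v$ occurs, and let $q_v'=\nu_v$ otherwise. Using fresh randomness for each $v$, construct $\xi'_v$ with conditional density $q'_v$, maximally coupled with $\xi_v$. The first two terms bound $\P(\xi\ne\xi')$. By the chain rule and convexity, the relative entropy of $\xi'$ with respect to $\bigotimes\nu_v$ is at most
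\[
\sum_v\E\int q_v'\log\frac{q_v'}{\nu_v}\le\sum_v\E\int\frac{(q_v'-\nu_v)^2}{\nu_v}\le2\sum_v\E\|q'_v-\nu_v\|_2^2 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\section{The adjacent-swap chain, one branch at a time}\label{sec:chain}

We count from the root and always run the fully labeled chain. \emph{Site} $m\in\{1,\dots,n-1\}$ holds the pair $\mathbf p_{n-m}$ in two \emph{slots}. For $2\le v\le n-1$, \emph{item} $v$ is the internal label $n-v$. Items $n,\dots,2n-1$ are the leaves $\ell_1,\dots,\ell_n$. Let $X_s(v)$ be the site of item $v$ at time $s$. The state in $\T_{n,k}$ is $(X_s(v))_{v\in V}$, where $V=\{2,\dots,n+k-1\}$. Put
\[
r_v=\min(v,n),\qquad N_v=2r_v-v,\qquad b_v=(n-2)r_v^2 .
\]
The constraint is $X_s(v)\le r_v-1$. A step makes one of $4(n-2)$ equally likely \emph{proposals}, each consisting of a slot at a site $m$ and a slot at $m+1$. A proposal is rejected exactly when the first slot holds item $m+1$. Put $B_m(s)=\1\{X_s(m+1)=m\}$ for $1\le m\le n-2$, and $B_0=2$.

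A slot at a site $m\le r_v-1$ is \emph{free for $v$} if it holds no item $w<v$. There are $N_v$ such slots. Order the two slots of each site by a fair coin, and number the free slots by increasing site. Let $\xi_s(v)\in\{1,\dots,N_v\}$ be the index of the slot of $v$. We use fresh coins at each time.

The \emph{code} $(\xi_s(v))_{v\in V}$ determines the state in $\T_{n,k}$, and is obtained from that state by a fixed randomization. Under $\pi$ its coordinates are independent and uniform, since full codes are in bijection with labeled trees whose pairs are ordered. Hence
\begin{equation}\label{eq:code}
d_x(t)=\big\|\mathrm{Law}_x\big((\xi_t(v))_{v\in V}\big)-\mathrm{uniform}\big\|_{TV}.
\end{equation}
When the starting tree is fixed, we also fix the coins at time $0$.

\subsection{The conditioned walk}

Fix $v$ and drop it from the notation. The \emph{environment} at time $s$ is $(X_s(w))_{w<v}$. Let $\G_v$ be the $\sigma$-field generated by its whole trajectory. Let $m_i(s)$ be the site of the $i$th free slot, and put $y_i(s)=m_i(s)/r$.

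Let $\Pi_s$ be the $N\times N$ matrix that averages over free slots sharing a site. Join two free slots when their sites are adjacent. Let $L_s$ be the Laplacian of this graph and $e_s$ its number of edges. Let $Z_s$ be the number of proposals that leave the environment unchanged. Define
\[
Q_s=\begin{cases}\Pi_s\Pi_{s+1}&\text{if the environment changes from time $s$ to $s+1$},\\ \Pi_s(\mathrm{Id}-L_s/Z_s)&\text{otherwise},\end{cases}
\]
and $K_{s,t}=Q_s\cdots Q_{t-1}$. Given the environment, the \emph{conditioned walk} is the chain on $\{1,\dots,N\}$ with these transition matrices. We write $Y_s$ for its site. A vector is \emph{unimodal} if it is nondecreasing and then nonincreasing.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] The environment is a Markov chain. Jointly with it, $Y$ evolves like $X(v)$. For $t\ge1$, the law of $\xi_t(v)$ given $\G_v$ and $(\xi_t(w))_{w<v}$ is $K_{0,t}(\xi_0(v),\cdot)$.
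\item[(b)] Let $p=1/(2(n-2))$. Given the past of $Y$ and of the environment, $Y$ jumps from $m$ to $m+1$ with probability $p\1\{m<r-1\}$, and to $m-1$ with probability $p(1-B_{m-1}(s)/2)$.
\item[(c)] The matrix $Q_s$ is doubly stochastic. Both $Q_s$ and its transpose preserve nonincreasing vectors and unimodal vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
A proposal between $m$ and $m+1$ with $m\ge r-1$ moves no item $w\le v$. If $m\le r-2$, its acceptance depends only on item $m+1$, which belongs to the environment. So the transition probabilities of the environment do not depend on the contents of the free slots. It follows that the environment is Markov, and that conditioning on its trajectory conditions each step separately.

If exactly one item of the environment moves, it is exchanged with a uniform free slot at its new site. If two move, the free slots do not change. In both cases the effect on the site of $v$ is described by $\Pi_s\Pi_{s+1}$. If none moves, the proposal is uniform among $Z_s$ possibilities, and those able to move $v$ are the edges of the graph. Finally, $\Pi_s$ commutes with $L_s$, so each step ends uniformly among the free slots of a site, as the fresh coins require. This proves (a). Part (b) is read from the definition of the chain.

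For (c), note that $Z_s\ge e_s+2$: item $2$ is always at site $1$, and the two proposals involving it are rejected. So $\Pi_s$ and $\Pi_s(\mathrm{Id}-L_s/Z_s)$ are symmetric stochastic matrices. It suffices to show that they preserve the two classes of vectors.

Both classes are preserved by any map that evaluates the piecewise linear interpolant of a vector at a nondecreasing sequence of points. The matrix $\Pi_s$ is such a map, and so is every stochastic bidiagonal matrix. On vectors that are constant within sites, $\mathrm{Id}-L_s/Z_s$ acts as a stochastic tridiagonal matrix indexed by the sites that contain free slots. The eigenvalues of a graph Laplacian are at most the size of the largest component, hence at most $e_s+1<Z_s$. The tridiagonal matrix is therefore diagonally similar to a positive definite one. Gaussian elimination has positive pivots, and factors it into two nonnegative bidiagonal matrices. A diagonal rescaling makes both factors stochastic.
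\end{proof}

Let $H$ be the first time at which $Y_s=r-1$. For the walk started at index $i$, put
\[
\sigma_v(i,t)=\P_i(H\ge t\mid\G_v),\qquad \bar\sigma_v(t)=\sigma_v(\xi_0(v),t)+\frac1N\sum_i\sigma_v(i,t).
\]

\begin{lemma}\label{lem:hit}
The following hold for every starting tree.
\begin{enumerate}
\item[(a)] If $i\le i'$, then $\|K_{0,t}(i,\cdot)-K_{0,t}(i',\cdot)\|_{TV}\le\sigma_v(i,t)$. Consequently $K_{0,t}(\xi_0(v),\cdot)$ is within $\bar\sigma_v(t)$ of uniform.
\item[(b)] $\E\sigma_v(i,t)\le\min\{(1-y_i(0)^2)\,b/t,\ 2^{1-t/(2b)}\}$.
\item[(c)] From any index, $\P(Y_t\le yr)\le Cy(1+\sqrt{b/t})$.
\item[(d)] For weights $\omega_w\ge0$ on the items and integers $l\ge0$,
\[
\E\Big(\sum_w\omega_w\bar\sigma_w(2n^3l)-2^{1-l}\sum_w\omega_w\Big)_+\le C\Big(\sum_w\omega_w^2\Big)^{1/2}+C\sum_w\frac{\omega_w}{\sqrt{N_w}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:kernel}(c), the quantile coupling keeps conditioned walks in order. When the lower of two walks is at site $r-1$, so is the upper one. They merge at the next step, since rows of $Q_s$ belonging to the same site agree. The uniform law is the average of the rows of $K_{0,t}$.

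(b) Let $g_v(m)=(r-1)(r-2)-m(m-1)$, so that $0\le g_v(m)\le r^2-m^2$. By Lemma \ref{lem:kernel}(b), $g_v(Y_s)$ has drift at most $-1/(n-2)$ before time $H$. Hence $\E H\le(1-y_i(0)^2)b$. Markov's inequality gives the first bound. Applying it on successive intervals of length $2b$ gives the second.

(c) The process $Y$ dominates the walk on $\{1,\dots,r-1\}$ that starts at $1$ and attempts each of the jumps $\pm1$ with probability $p$. By the cosine expansion, the $t$-step probabilities of that walk are at most $C/r+C/\sqrt{pt}$. Now use $p=r^2/(2b)$.

(d) Let $H_w$ be the first time item $w$ is at site $r_w-1$, and put
\[
R_s=\sum_w\omega_w\1\{H_w\ge s\},\qquad W_s=n^{-2}\sum_w\omega_wg_w(X_{s\wedge H_w}(w)).
\]
Then $0\le W_s\le R_s$, and $W_s$ has drift at most $-n^{-3}R_{s+1}$. At most two items move in a step, each item moves with probability at most $1/(n-2)$, and a move changes $g_w$ by at most $2n$. The martingale increments of $W$ thus have variance at most $Cn^{-3}\sum\omega_w^2$. Therefore
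\[
0\le W_{s+2n^3}\le R_s-2R_{s+2n^3}+M,\qquad \E M^2\le C\sum_w\omega_w^2 .
\]
Iterating gives $\E(R_{2n^3l}-2^{-l}\sum\omega_w)_+\le C(\sum\omega_w^2)^{1/2}$. The variables $\1\{H_w\ge s\}-\sigma_w(\xi_0(w),s)$ are bounded martingale differences in $w$. So the same bound holds with $\sum\omega_w\sigma_w(\xi_0(w),2n^3l)$ in place of $R_{2n^3l}$.

For the second term of $\bar\sigma_v$, ignore all proposals between $m$ and $m+1$ with $m\ge r_v-1$. This does not affect the environment of $v$, and now each of the $N_v$ items in the free slots moves as a conditioned walk. Apply the argument above to these items, with weights $1/N_v$ and the function $g_v$. Conditioning on $\G_v$ and using Jensen's inequality,
\[
\E\Big(\frac1{N_v}\sum_i\sigma_v(i,2n^3l)-2^{-l}\Big)_+\le CN_v^{-1/2}.
\]
Multiply by $\omega_v$ and sum over $v$.
\end{proof}

\subsection{The environment}

In equilibrium, about a fraction $y^2$ of the free slots have $y_i\le y$. We measure the deviation by
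\[
D_s=D_s^v=\sup_{0\le y\le1}\Big|\frac1N\#\{i:y_i(s)\le y\}-y^2\Big| .
\]
Note that $|y_i(s)^2-z|\le D_s$ for all $z$ in the $i$th cell.

Call $v$ \emph{active} if $r_v\ge n/10$ and $N_v\ge n^{1/100}$, and put $\gamma_v=\log(en/N_v)$. We consider two initial conditions, with a tolerance for each:
\begin{align*}
\text{a fixed starting tree:}\quad&\delta_s^v=\min\{1,\ C_0\gamma_v^2\,2^{-s/(2n^3)}+n^{-1/400}\},\\
\text{a uniform starting tree:}\quad&\delta_s^v=n^{-1/400}.
\end{align*}
Let $A_v\in\G_v$ be the event that $D_s^v\le\delta_s^v$ for all $s\le n^3\log n$.

\begin{lemma}\label{lem:env}
If the absolute constant $C_0$ is large enough, then in both cases, with probability at least $1-n^{-1/700}$, the event $A_v$ holds for all active $v$.
\end{lemma}

\begin{proof}
Fix a time $s$ and a site $m$. For $m\le r_w-1$, let $F_w$ be the fraction of the slots free for $w$ that lie at sites at most $m$, and let $\Delta_w=F_w-\1\{X_s(w)\le m\}$. Counting slots gives $N_{w+1}F_{w+1}=N_wF_w-\1\{X_s(w)\le m\}$. Also $F_{m+1}=1$. Solving this recursion, with $r=r_v$,
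\begin{equation}\label{eq:rec}
F_v-\frac{m(m+1)}{r(r-1)}=\sum_{w=m+1}^{r-1}\frac{w\,\Delta_w}{r(r-1)}+\sum_{w=n}^{v-1}\frac{\Delta_w}{N_{w+1}},
\end{equation}
where the last sum is empty if $v\le n$. Up to an error $C/r$, the deviation $D_s^v$ is the largest absolute value of the left side over $m$.

For active $v$, the squares of the coefficients in \eqref{eq:rec} sum to at most $C/N_v\le Cn^{-1/100}$. For a uniform start, the $\Delta_w$ are martingale differences bounded by $1$. Azuma's inequality shows that \eqref{eq:rec} exceeds $n^{-1/300}$ in absolute value with probability at most $2\exp(-cn^{1/300})$. A union bound over $v,m,s$ settles this case.

For a fixed start, the same bound applies to the differences $\Delta_w-\E[\Delta_w\mid\G_w]$. By Lemma \ref{lem:hit}(a), $|\E[\Delta_w\mid\G_w]|\le\bar\sigma_w(s)$. Put $\omega_w=1/n$ for $w<n$, put $\omega_w=1/(N_w\gamma_w^2)$ for active $w\ge n$, and put $\omega_w=0$ otherwise. The coefficient of $\Delta_w$ in \eqref{eq:rec} is at most $C\gamma_v^2\omega_w$. We have $\sum\omega_w\le C$, and the right side of Lemma \ref{lem:hit}(d) is at most $Cn^{-1/200}$. Apply Markov's inequality for each $l\le\log n$, and recall that $\bar\sigma_w$ is nonincreasing in time. With probability at least $1-Cn^{-1/600}\log n$,
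\[
\sum_w\omega_w\bar\sigma_w(s)\le C2^{-s/(2n^3)}+n^{-1/300}\qquad\text{for all }s\le n^3\log n .
\]
Since $\gamma_v\le1+\log n$, the lemma follows.
\end{proof}

\section{A local limit theorem}\label{sec:limit}

\subsection{One diffusive time unit}

We first show that $K_{0,t}$ is close to $S_{t/b}$ whenever the free slots stay close to their equilibrium profile. Only this macroscopic information on the environment is needed. The drift of $Y$ comes from rejected swaps. Its average over all free slots is forced by the fact that their profile does not move, and monotonicity transfers this average to a single walk.

\begin{proposition}\label{prop:block}
Fix an item and a starting tree. Let $N^{-1/2}\le\delta\le1$ and $b\le t\le2b$, and let $A$ be the event that $D_s\le\delta$ for all $s\le t$. Then
\[
\E\Big[\1_A\sup_{0\le a\le1}\big\|(K_{0,t}-S_{t/b})\1_{[0,a]}\big\|_\infty\Big]\le C\delta^c .
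\]
\end{proposition}

\begin{proof}
Write $\theta=t/b$. In Steps 1--4 we assume only that $1/2\le\theta\le2$. Let $\mathcal C$ be the space of $h\in C^2[0,1]$ with $h(0)=h(1)=0$. Its norm $\|h\|_*=\|h''\|_\infty$ dominates $\|h\|_\infty$ and $\|h'\|_\infty$. Put $G_h(y)=\int_0^yh$. Recall that $N\le r$ and $b\ge N^2$.

\medskip\noindent\textbf{Step 1: a martingale.} Fix a nonincreasing $f_0\in[0,1]^N$ and let $f_s=f_0K_{0,s}$. It is again nonincreasing with values in $[0,1]$. For an interval $\I=[s_1,s_2)\subset[0,t)$ of integer times, define positive measures by
\begin{gather*}
\mu_s^f(g)=\frac1N\sum_if_s(i)\,g(y_i(s)),\qquad
\alpha_\I^f(g)=\frac1b\sum_{s\in\I}\mu_s^f\Big(\frac g{2y}\Big),\\
\beta_\I^f(g)=\frac r{4bN}\sum_{s\in\I}\sum_if_s(i)\,B_{m_i(s)-1}(s)\,g(y_i(s)).
\end{gather*}
We omit the superscript when $f\equiv1$. We claim that, simultaneously for all $h\in\mathcal C$ and all $\I$,
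\begin{equation}\label{eq:dynkin}
\Big|\mu_{s_2}^f(G_h)-\mu_{s_1}^f(G_h)-\frac1{2b}\sum_{s\in\I}\mu_s^f(h')-\beta_\I^f(h)\Big|\le M^f\|h\|_*,
\end{equation}
where $M^f$ is a random variable with $\E M^f\le CN^{-1/2}$.

Let $g(m/r)=r^{-1}\sum_{l\le m}h(l/r)$, which is within $\|h\|_*/r$ of $G_h(m/r)$. By Lemma \ref{lem:kernel}(b), the drift of $g(Y_s/r)$ at $y=m/r$ is exactly
\[
\frac r{2b}\big(h(y+1/r)-h(y)\big)+\frac{rB_{m-1}(s)}{4b}\,h(y).
\]
This includes the end sites, because $h(1)=0$ and $B_0=2$. Up to normalization, $\mu_s^f$ is the law of $Y_s/r$ given the environment up to time $s$. So the left side of \eqref{eq:dynkin} is an increment of the martingale part of $\mu_s^f(g)$, up to an error $C\|h\|_*/r$.

A free slot is exchanged with an item of the environment with probability at most $N/(n-2)$. This changes $\mu_s^f(g)$ by at most $\|h\|_\infty/(Nr)$. With probability $Z_s/(4(n-2))$ the environment is unchanged, and then the change is at most $(e_s/Z_s)\|h\|_\infty/(Nr)$. Other steps cause no change. As $e_s\le\min(2N,Z_s)$, each martingale increment has variance at most $C\|h\|_\infty^2/(Nb)$. By Doob's inequality, the maximal absolute value $M_l$ of the martingale for $h=\sin(l\pi y)$ has mean at most $CN^{-1/2}$. The sine coefficients of any $h\in\mathcal C$ are at most $C\|h\|_*/l^2$. So we may take $M^f=C/r+C\sum_ll^{-2}M_l$.

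\medskip\noindent\textbf{Step 2: the total drift.} Until the end of Step 4 we work on $A$. Put $\zeta=\delta+M^f+M^1$, so that $\E\zeta\le C\delta$. For any $g\in C^1$ we have $|\mu_s(g)-\int_0^1g(y)\,2y\,dy|\le\delta\|g'\|_1$. Use this in \eqref{eq:dynkin} with $f\equiv1$, and note that $-\int yh'=\int h$. Use it also for $g=h/(2y)$, whose derivative is at most $\|h\|_*$. We obtain
\begin{equation}\label{eq:total}
\beta_\I(h)=\frac{|\I|}b\int_0^1h+O(\zeta\|h\|_*),\qquad \alpha_\I(h)=\frac{|\I|}b\int_0^1h+O(\zeta\|h\|_*).
\end{equation}

\medskip\noindent\textbf{Step 3: the drift of a monotone density.} Suppose that $\zeta$ is below a small absolute constant. We show that
\begin{equation}\label{eq:replace}
|\beta^f_{[0,s)}(h)-\alpha^f_{[0,s)}(h)|\le C\zeta^{1/10}\|h\|_*\qquad(s\le t,\ h\in\mathcal C).
\end{equation}
Assume $\|h\|_*\le1$, and let $\eta=1/\lceil\zeta^{-1/10}\rceil$, so that $\zeta\le C\eta^{10}$. Take a smooth partition of unity $\chi_q(y)=\chi(y/\eta-q)$, $0\le q\le1/\eta$, with $\chi\ge0$ supported in $[-1,1]$. Since $\eta^5b\ge1$, we can split $[0,s)$ into at most $C\eta^{-5}$ intervals of length at most $\eta^5b$. Fix one of them, $\I$.

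For $1\le q\le1/\eta-1$ we have $\mu_s(\chi_q)\ge c\eta^2$. Define the local average $\bar f_q(s)=\mu_s^f(\chi_q)/\mu_s(\chi_q)$. Since $|\chi_q'|\le C\eta^{-2}y(1-y)$, equation \eqref{eq:total} gives $\beta_\I(|\chi_q'|)\le C\eta^3$. Now \eqref{eq:dynkin} with $h=\chi_q'$ shows that $\mu_s^f(\chi_q)$ and $\mu_s(\chi_q)$ vary by at most $C\eta^3$ during $\I$. Hence $\bar f_q(s)$ stays within $C\eta$ of its value $a_q$ at the start of $\I$.

Let $3\le q\le1/\eta-3$. If $\chi_q(y_i(s))>0$, monotonicity gives $\bar f_{q+2}(s)\le f_s(i)\le\bar f_{q-2}(s)$. For $s\in\I$ it follows that
\[
|f_s(i)-a_{q+2}|\le o_q:=a_{q-2}-a_{q+2}+C\eta .
\]
By telescoping, $\sum_qo_q\le C$. Applying \eqref{eq:total} to $h\chi_q$ and to $\chi_q$,
\[
|(\beta_\I^f-\alpha_\I^f)(h\chi_q)|\le|(\beta_\I-\alpha_\I)(h\chi_q)|+o_q(\beta_\I+\alpha_\I)(\chi_q)\le C\eta^8+Co_q\eta^6 .
\]
For the six remaining values of $q$, use $|h|\le Cy(1-y)$ and apply \eqref{eq:total} to $y(1-y)\chi_q$. Each contributes at most $C\eta^7$. The total for $\I$ is at most $C\eta^6$, and summing over the intervals proves \eqref{eq:replace}.

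\medskip\noindent\textbf{Step 4: interior starting points.} Take $h=\phi_l'\in\mathcal C$ in \eqref{eq:dynkin} and \eqref{eq:replace}. The mass of $\mu_s^f$ is constant, so the function $U(\theta')=\mu^f_{\lfloor\theta'b\rfloor}(\phi_l)$ satisfies
\[
U(\theta')=U(0)-\lambda_l\int_0^{\theta'}U+O(l^4\zeta^{1/10})\qquad(\theta'\le\theta).
\]
Solving this equation gives $U(\theta)=e^{-\lambda_l\theta}U(0)+O(l^4\zeta^{1/10})$. Also $|\mu_s^f(\phi_l)-\langle f_s,\psi_l\rangle|\le\delta\|\psi_l'\|_\infty$. Thus $f_t-S_\theta f_0$, which is bounded by $1$ and has mean zero, has $l$th coefficient $O(l^4\zeta^{1/10})$. Split its expansion at $l=L$, and use \eqref{eq:bessel} and the Cauchy--Schwarz inequality:
\[
\sup_a|\langle f_t-S_\theta f_0,\1_{[0,a]}\rangle|\le CL^4\zeta^{1/10}+CL^{-1/2}\le C\zeta^{1/90}
\]
for $L=\lceil\zeta^{-1/45}\rceil$. The final bound is trivial if $\zeta$ is not small.

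Put $\kappa=\delta^{1/360}$. We may assume $\kappa\le1/16$. Define
\[
\Lambda(z)=\sup_a\Big|\int_0^z(K_{0,t}-S_\theta)\1_{[0,a]}\Big| .
\]
This function is $1$-Lipschitz. Taking $f_0=\1_{[0,i/N]}$ above shows that $\E[\1_A\Lambda(z)]\le C\kappa^4$ for every $z$. A grid of mesh $\kappa^2$ then gives $\E[\1_A\sup\Lambda]\le C\kappa^2$.

The function $K_{0,t}\1_{[0,a]}$ is nonincreasing, so its value at $z$ lies between its averages over $[z,z+\kappa]$ and $[z-\kappa,z]$. The function $S_\theta\1_{[0,a]}$ is Lipschitz. Therefore
\begin{equation}\label{eq:interior}
\E\Big[\1_A\sup_a\sup_{\kappa\le z\le1-\kappa}\big|(K_{0,t}-S_\theta)\1_{[0,a]}(z)\big|\Big]\le C\kappa .
\end{equation}

\medskip\noindent\textbf{Step 5: the two ends.} Now let $1\le\theta\le2$. Let $i$ be the cell containing $1-\kappa$. If $A$ is nonempty, then $1-y_i(0)^2\le2\kappa$. By Lemma \ref{lem:hit}(a,b), all rows $i'\ge i$ of $K_{0,t}$ are within $\sigma_v(i,t)$ of row $i$, and $\E\sigma_v(i,t)\le2\kappa$. This extends \eqref{eq:interior} to $z>1-\kappa$.

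For $z<\kappa$, put $s=\lceil\sqrt\kappa\,b\rceil\le b/2$. By monotonicity,
\[
K_{0,t}\1_{[0,a]}(\kappa)\le K_{0,t}\1_{[0,a]}(z)\le K_{0,s}(1,\{i:i<\kappa N\})+K_{s,t}\1_{[0,a]}(\kappa).
\]
On $A$, an index $i<\kappa N$ has $y_i(s)\le\sqrt{2\kappa}$. By Lemma \ref{lem:hit}(c), the first term on the right has mean at most $C\kappa^{1/4}$ on $A$. Apply \eqref{eq:interior} to $K_{0,t}$ and, by the Markov property, to $K_{s,t}$. Since the kernel of $S_\theta$ is Lipschitz in $(\theta,z)$, the two outer expressions differ from $S_\theta\1_{[0,a]}(z)$, uniformly in $a$ and $z<\kappa$, by an amount of mean at most $C\kappa^{1/4}$ on $A$.
\end{proof}

\subsection{Long times}

Near the mixing time, the conditioned walk is within a negative power of $n$ of uniform. We need errors that are small relative to this signal, and unimodality provides them. Write $T_v=t/b_v$.

\begin{proposition}\label{prop:long}
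Fix $a_0\in(0,1)$, and let $C,c$ depend on $a_0$. Let $v$ be active and $a_0n^3\log n\le t\le n^3\log n$. For every fixed starting tree,
\begin{equation}\label{eq:worst}
\E\Big[\1_{A_v}\max_{i,i'}|NK_{0,t}(i,i')-1|^2\Big]\le C\gamma_v^C\,e^{-2\lambda T_v}.
\end{equation}
For a uniform starting tree,
\begin{equation}\label{eq:typical}
\E\Big[\1_{A_v}\max_i\big\|NK_{0,t}(i,\cdot)-1-e^{-\lambda T_v}\psi(i/N)\,\psi\big\|_2^2\Big]\le n^{-c}e^{-2\lambda T_v}.
\end{equation}
\end{proposition}

\begin{proof}
Write $T=T_v$, and note that $n^3/200\le b\le n^3$. Split $[0,t]$ into $M=\lfloor T\rfloor$ blocks with endpoints $t_l=lb$ for $l<M$ and $t_M=t$. Let $K_l=K_{t_{l-1},t_l}$ and $\theta_l=(t_l-t_{l-1})/b$. Define
\[
\epsilon_l=\sup_a\|(K_l-S_{\theta_l})\1_{[0,a]}\|_\infty\cdot\1\{D_s\le\delta^v_{t_{l-1}}\text{ for }t_{l-1}\le s\le t_l\}\in[0,1].
\]
By Proposition \ref{prop:block}, its conditional mean given the environment up to time $t_{l-1}$ is at most $C(\delta^v_{t_{l-1}})^c$. On $A_v$ all the indicators equal $1$. Writing a step function as a constant plus a combination of the functions $\1_{[0,a]}$, we get on $A_v$
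\begin{equation}\label{eq:bv}
\|(K_l-S_{\theta_l})g\|_\infty\le\epsilon_l\|g\|_{BV}.
\end{equation}

Fix a column $i'$. Let $g_M=N\1_{\{i'\}}-1$ and $g_{l-1}=K_lg_l$, so that $g_0=NK_{0,t}(\cdot,i')-1$. Each $g_l$ is unimodal, has mean zero and is at least $-1$. Hence $\|g_l\|_1\le2$ and $\|g_l\|_{BV}\le4\|g_l\|_\infty$. The pathwise bounds below hold on $A_v$, uniformly in $i'$.

\medskip\noindent\textbf{Smoothing in the last blocks.} The kernel of $S_{\theta_l}$ is bounded, so \eqref{eq:bv} gives $\|g_{l-1}\|_\infty\le C+4\epsilon_l\|g_l\|_\infty$. For a fixed integer $q$, put $T'=M-q$. Then
\[
\|g_{T'}\|_\infty\le U:=C4^q+4^qN\prod_{l>T'}\epsilon_l .
\]
For $s\ge t/2$ we have $\delta_s^v\le n^{-c}$. Successive conditioning gives $\E\prod_{l>T'}\epsilon_l\le(Cn^{-c})^q$. We can therefore fix $q$, depending only on $a_0$, so that $\E U^4\le C$.

\medskip\noindent\textbf{Decay in the other blocks.} On bounded functions of mean zero, define $\|g\|_\dagger=\sup_{\theta\ge0}e^{\lambda\theta}\|S_\theta g\|_\infty$. This norm is equivalent to $\|g\|_\infty$, and $\|S_1g\|_\dagger\le e^{-\lambda}\|g\|_\dagger$. For $l\le T'$, equation \eqref{eq:bv} gives
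\[
\|g_{l-1}-S_1g_l\|_\dagger\le C_1\epsilon_l\,e^{-\lambda}\|g_l\|_\dagger
\]
with an absolute $C_1\ge1$. Put $\Gamma=\prod_{l\le M}(1+C_1\epsilon_l)$. Iterating, and using $T-T'\le q+1$,
\begin{equation}\label{eq:iterate}
\|g_0\|_\infty\le C\,\Gamma Ue^{-\lambda T},\qquad\|g_0-S_{T'}g_{T'}\|_\infty\le C(\Gamma-1)Ue^{-\lambda T}.
\end{equation}
Successive conditioning gives $\E\Gamma^4\le\exp(C\sum_l(\delta^v_{t_{l-1}})^c)$. For a fixed start, the sum is at most $C+C\log\gamma_v$. Now \eqref{eq:worst} follows from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{The leading term.} For a uniform start, the same sum is at most $Cn^{-c}\log n$. Hence $\E(\Gamma-1)^4\le\E\Gamma^4-1\le n^{-c}$. Let $K=K_{T'+1}\cdots K_M$, with transpose $K^*$. Then $\langle\psi,g_{T'}\rangle=K^*\psi(i')$, so
\begin{equation}\label{eq:mode}
S_{T'}g_{T'}(z)=e^{-\lambda T'}\psi(z)\,K^*\psi(i')+O(e^{-\lambda_2T'}).
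\end{equation}
It remains to show that $\varphi=K^*\psi-e^{-\lambda(T-T')}\psi$ is small. Both of its terms are monotone and bounded, so $\|\varphi\|_{BV}\le C$, and $\varphi$ has mean zero. Telescoping \eqref{eq:bv} over the last $q$ blocks, which preserve monotonicity, gives
\[
\Big|\int_0^a\varphi\Big|=|\langle\psi,(K-S_{T-T'})\1_{[0,a]}\rangle|\le\sum_{l>T'}\epsilon_l\le\Gamma-1 .
\]
Integration by parts gives $\|\varphi\|_2^2\le C(\Gamma-1)$. Combine this with \eqref{eq:iterate} and \eqref{eq:mode} at $z=i/N$. Since $e^{-(\lambda_2-\lambda)T'}\le n^{-c}$, we obtain \eqref{eq:typical}.
\end{proof}

\section{Limit profile and lower bound}\label{sec:lower}

Let $t=t_{n,k}(u)$. Since $j_1^{-2}=0.068\ldots$, Proposition \ref{prop:long} applies with $a_0=1/20$. Let $V^*$ be the set of active items in $V$.

The other items are already mixed. Those with $r_v<n/10$ have $b_v\le n^3/100$, and at most $n^{1/100}$ further items are inactive. Lemma \ref{lem:hit}(b) gives, uniformly in the starting tree,
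\begin{equation}\label{eq:inactive}
\sum_{v\in V\setminus V^*}\E\bar\sigma_v(t)\le4n\,2^{-(5/2)\log n}+4n^{1/100}\,2^{-(\log n)/40}\longrightarrow0 .
\end{equation}

Next we add up the signals of the active items. Put $\Theta=\log\neff+u$, so that $\Theta\sim\log n$. Uniformly over $V^*$, we have $2\lambda T_v=\Theta n^2/r_v^2+o(1)$. The leaves in $V^*$ number $k-O(n^{1/100})$, and each has $r_v=n$. For the internal nodes, write $v=n-i$. Since $(1-y)^{-2}\ge1+2y$, dominated convergence on the scale $i\asymp n/\Theta$ gives
\begin{equation}\label{eq:internal}
\sum_{1\le i\le 9n/10}e^{-\Theta(1-i/n)^{-2}}\sim e^{-\Theta}\frac n{2\Theta}\sim e^{-\Theta}\frac{n}{2\log n}.
\end{equation}
Therefore
\begin{equation}\label{eq:signal}
\sum_{v\in V^*}e^{-2\lambda T_v}\sim\neff\,e^{-\Theta}=e^{-u}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Start from a uniform labeled tree, whose projection $x$ has law $\pi$. For $v\in V^*$, let $\bar\psi_v$ be the average of $\psi$ over the $N_v$ cells, and put
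\[
a_v=e^{-\lambda T_v}\psi(\xi_0(v)/N_v),\qquad \nu_v=1+a_v\bar\psi_v .
\]
Put $\nu_v=1$ for the other $v\in V$. The $a_v$ tend to $0$ uniformly, so $\nu_v\ge1/2$.

Conditionally on the initial code, apply Lemma \ref{lem:product} to $(\xi_t(v))_{v\in V}$, with $\mathcal H_v$ generated by $\G_v$ and $(\xi_t(w))_{w<v}$. By Lemma \ref{lem:kernel}(a), $q_v=N_vK_{0,t}(\xi_0(v),\cdot)$. Replacing $\psi$ by $\bar\psi_v$ is an orthogonal projection, so it only decreases the norm in \eqref{eq:typical}. Now average over the initial code. The three terms of Lemma \ref{lem:product} tend to zero: the first by Lemma \ref{lem:env}, the second by Lemma \ref{lem:hit}(a) and \eqref{eq:inactive}, and the third by \eqref{eq:typical} and \eqref{eq:signal}. Thus
\begin{equation}\label{eq:productlaw}
\Big\|\mathrm{Law}\big((\xi_t(v))_{v\in V}\mid\xi_0\big)-\bigotimes_{v\in V}\nu_v\Big\|_{TV}\longrightarrow0\qquad\text{in probability}.
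\end{equation}

The $\xi_0(v)$ are independent and uniform, and $\|\psi\|_2=1$. By \eqref{eq:signal} and Chebyshev's inequality, $\sum a_v^2\to e^{-u}$ in probability. Consider any deterministic arrays with $\sum a_v^2\to e^{-u}$ and $\max|a_v|\to0$. For independent uniform indices $i_v$, the likelihood ratio $\mathcal L=\prod_{v\in V^*}\nu_v(i_v)$ satisfies
\[
\log\mathcal L=\sum_va_v\bar\psi_v(i_v)-\frac12\sum_va_v^2\bar\psi_v(i_v)^2+o(1).
\]
The $\bar\psi_v$ are uniformly bounded, have mean zero, and have variance tending to $1$ uniformly. By Lindeberg's theorem and the law of large numbers, $\log\mathcal L$ converges in law to the normal distribution with mean $-e^{-u}/2$ and variance $e^{-u}$. So the distance from $\bigotimes\nu_v$ to uniform is
\[
\E(1-\mathcal L)_+\longrightarrow2\Phi(e^{-u/2}/2)-1 .
\]
Together with \eqref{eq:code} and \eqref{eq:productlaw}, this proves (i).
\end{proof}

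The lower bound in (ii) follows, because $d\ge d_x$.

\paragraph{Relaxation time.} Take $v=r=n-1$ and $f=\phi_1(X(v)/r)$. This is a function on $\T_{n,k}$ for every $k$. Taking expectations in \eqref{eq:rec} gives $\pi(X(v)=m)=2m/(r(r-1))$, so $\mathrm{Var}_\pi(f)\to1$. By reversibility it suffices to count the jumps from $m$ to $m+1$:
\[
\mathcal E(f)=\sum_{m=1}^{r-2}\frac{2mp}{r(r-1)}\Big(\phi_1\big(\tfrac{m+1}r\big)-\phi_1\big(\tfrac mr\big)\Big)^2\sim\frac1{2n^3}\int_0^1\phi_1'(y)^2\,2y\,dy=\frac\lambda{n^3}.
\]
By \eqref{eq:spectral}, $t_{rel}\ge(1-o(1))n^3/\lambda$.

\section{Upper bound}\label{sec:upper}

\paragraph{Mixing time.} Fix any starting tree, and let $t=t_{n,k}(u)$. Apply Lemma \ref{lem:product} as before, now with every $\nu_v=1$. By \eqref{eq:code}, Lemma \ref{lem:env}, \eqref{eq:inactive} and \eqref{eq:worst},
\[
d_x(t)\le o(1)+\Big(C\sum_{v\in V^*}\gamma_v^C\,e^{-2\lambda T_v}\Big)^{1/2},
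\]
uniformly in $x$. For active internal nodes, $\gamma_v\le C$. The leaves in $V$ have $N_v=n,\dots,n-k+1$. Since $\log(en/N)$ decreases in $N$, their weights satisfy
\[
\sum_{v=n}^{n+k-1}\gamma_v^C\le\frac kn\sum_{N=1}^n\big(\log(en/N)\big)^C\le C'k .
\]
With \eqref{eq:internal}, the sum over $V^*$ is at most a constant times $\neff e^{-\Theta}=e^{-u}$. This completes the proof of Theorem \ref{thm:main}(ii).

\paragraph{Relaxation time.} For each item $v$, define
\[
\rho_v(t)=\max_x\E_x\max_{i,i'}\|K_{0,t}(i,\cdot)-K_{0,t}(i',\cdot)\|_{TV}.
\]
The inner maximum is submultiplicative under matrix products, and the environment is Markov. So $\rho_v(s+t)\le\rho_v(s)\rho_v(t)$. Lemma \ref{lem:product} with $V^*=\emptyset$ gives $d(t)\le\sum_v\rho_v(t)$.

Take $a_0=1/(700\lambda)$ and $t_0=\lceil a_0n^3\log n\rceil$. For $n/10\le v\le n$, Lemma \ref{lem:env} and \eqref{eq:worst} give
\[
\rho_v(t_0)\le n^{-1/700}+Ce^{-\lambda t_0/n^3}\le Ce^{-\lambda t_0/n^3}.
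\]
For $v<n/10$, the same bound follows from Lemma \ref{lem:hit}(a,b), since $50\log2>\lambda$.

For $v>n$, use the quantile coupling, and let $Y\le Y'$ be the sites of the walks started at indices $1$ and $N_v$. If $Y_t=Y'_t$, all the walks have merged by time $t+1$. Averaged over the environment, each of $Y_t$ and $Y_t'$ has the law of the site of a single leaf, started within the same unlabeled tree. These are also the averaged laws of two conditioned walks of item $n$. Hence
\[
\rho_v(t+1)\le\max_x\E_x[Y_t'-Y_t]\le n\rho_n(t).
\]
It follows that $d(lt_0+1)\le2n^2(Ce^{-\lambda t_0/n^3})^l$ for all $l\ge1$. Letting $l\to\infty$ in \eqref{eq:spectral} gives $\lambda_*^{t_0}\le Ce^{-\lambda t_0/n^3}$. Thus $1-\lambda_*\ge(\lambda-O(1/\log n))/n^3$. Since $\lambda=j_1^2/2$, this completes the proof of Theorem \ref{thm:main}(iii). \qed

\section{Discussion}\label{sec:disc}

Equation \eqref{eq:productlaw} describes the whole tree during the cutoff window, from a typical start. The coordinates of its code are asymptotically independent, and each remembers its initial value through one Bessel function. The parameter $k$ only determines how many coordinates are observed.

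We have not identified the limit profile from the worst starting tree. Theorem \ref{thm:main}(ii) confines it between two curves, both of order $e^{-u/2}$ for large $u$. From an atypical tree, the environment spends order $n^3$ steps away from equilibrium, and this changes each signal $a_v$ by a factor that we only bound. We expect the same Gaussian curve shifted by a constant. Proving this appears to require a nonlinear hydrodynamic limit for the initial phase.

Our results concern the coalescent priors. For these, removing the leaf labels shrinks the state space by a superexponential factor, yet it shortens the mixing time only by a fraction asymptotic to $\log\log n/\log n$. For a posterior distribution the data distinguish the leaves, the autonomy used in Lemma \ref{lem:kernel} is lost, and the comparison remains open.

\end{document}
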